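\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}

\title{On the Estimation of Gaussian Moment Tensors of Growing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the operator norm risk of the sample moment estimator and of Isserlis's plug-in estimator for a Gaussian moment tensor of even order $p$. The bounds are two-sided, hold for every order, sample size and covariance, and contain only absolute constants. Each estimator has its own order-dependent effective dimension, a log-determinant for the first and a resolvent trace for the second. Isserlis's estimator is locally minimax at every covariance, uniformly in $p$, whenever nontrivial estimation is possible. For fixed $p$, we also obtain its exact rate and local minimaxity in the entrywise maximum norm.
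\end{abstract}

\section{Introduction}

This paper asks how accurately the tensor $T=\E X^{\otimes p}$ can be estimated from $N$ independent copies of $X\sim\mathcal N(0,\Sigma)$, when the even order $p$ is not treated as a constant. Al-Ghattas, Chen and Sanz-Alonso \cite[Theorem 3.1]{ACS} compared the sample moment estimator $\hT_S$ with the estimator $\hT_I$ that inserts the sample covariance into Isserlis's formula. With $r=\Tr(\Sigma)/\|\Sigma\|$, their operator norm bounds read
\begin{equation}\label{eq:old}
\frac{\E\|\hT_S-T\|}{\|T\|}\asymp_p\sqrt{\frac rN}+\frac{r^{p/2}}N,
\qquad
\frac{\E\|\hT_I-T\|}{\|T\|}\lesssim_p\sqrt{\frac rN}+\Big(\frac rN\Big)^{p/2},
\end{equation}
and they proved analogues in the entrywise maximum norm. The constants depend on $p$. Their lower bound for $\hT_I$ \cite[Theorem 3.4]{ACS} divides the term $\sqrt{r/N}$ by a power of the condition number of $\Sigma$, and it does not apply to other estimators.

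We replace both estimates in \eqref{eq:old} by two-sided bounds with absolute constants. This requires two different substitutes for $r$, denoted $L_p$ and $\rho_p$. For large $N$ the two relative risks are of order
\[
2^{p/2}\sqrt{L_p/N}\qquad\text{and}\qquad p\sqrt{\rho_p/N},
\]
and our theorems cover all smaller $N$ as well. No estimator improves on the second rate, even if it is told a neighborhood of $\Sigma$. Thus the sample complexity of the problem is $p^2\rho_p$, whereas $\hT_S$ needs exponentially many samples in $p$. For fixed $p$, the condition number disappears from the lower bounds of \cite{ACS} in both norms.

For $p=2$, the sharp dimension-free rate is due to Koltchinskii and Lounici \cite{KL}. Empirical moments of higher order were studied in \cite{GR,Zh}. The first estimate in \eqref{eq:old} was proved in \cite{ACS2}, and a simpler proof was given in \cite{AV}. Later work treats the Frobenius norm \cite{CS}, robust estimators \cite{ORT}, and worst-case rates for cumulant tensors \cite{THZ}. The sharpness statements in these papers concern a fixed order. For $\Sigma=I$, the error of $\hT_S$ is tied to random sections of the ball of $\ell_p^N$, for which estimates with explicit dependence on $p$ appear in \cite{PVZ}.

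Our analysis of $\hT_I$ measures the covariance error against a resolvent of $\Sigma$, a device from the relative perturbation theory of Jirak and Wahl \cite{JW}. Our upper bound for $\hT_S$ starts from the moment method of Dartois and McKenna \cite{DM} (see also \cite{Bar}), which bounds the norm of a symmetric tensor by the Frobenius norm of a symmetrized tensor power. The main work lies in running this method for an arbitrary covariance without losing any factor that grows with $p$, and in proving the matching lower bound.

\section{Preliminaries}

For a tensor $S$ of order $p$, $\|S\|$ is the supremum of $\langle S,v_1\otimes\cdots\otimes v_p\rangle$ over Euclidean unit vectors, and $\|S\|_{\max}$ is the largest modulus of an entry. If $S$ is symmetric, then $\|S\|=\sup_{|v|=1}|\langle S,v^{\otimes p}\rangle|$ by Banach's theorem. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. A subscript $p$ allows dependence on $p$.

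Throughout, $p=2m\ge2$ is even and $X,X_1,\dots,X_N$ are i.i.d.\ $\mathcal N(0,\Sigma)$ in $\R^d$, where $\Sigma\ne0$ may be singular. Let $T_A$ be the $p$-th moment tensor of $\mathcal N(0,A)$. Isserlis's theorem writes each entry of $T_A$ as a sum, over the $(p-1)!!$ pairings of its indices, of products of $m$ entries of $A$. In particular,
\[
\langle T_A,v^{\otimes p}\rangle=(p-1)!!\langle Av,v\rangle^m,\quad
\|T_A\|=(p-1)!!\|A\|^m,\quad \|T_A\|_{\max}=(p-1)!!\|A\|_{\max}^m .
\]
With $\hS=N^{-1}\sum_iX_iX_i^\top$, the target and the two estimators are
\[
T:=T_\Sigma,\qquad \hT_S:=\frac1N\sum_{i=1}^NX_i^{\otimes p},\qquad \hT_I:=T_{\hS}.
\]

Let $1=\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma/\|\Sigma\|$. The effective dimensions used in \cite{ACS} are $r:=\sum_i\lambda_i$ and $r_{\max}:=(\E\|X\|_\infty)^2/\|\Sigma\|_{\max}$. For real $q>0$ we add
\[
\rho_q:=\sum_{i=1}^d\frac{\lambda_i}{1+q(1-\lambda_i)},\qquad
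L_p:=1+\sum_{i=2}^d\log(1+\gamma_i),\quad\text{where }\gamma_i:=\frac{p\lambda_i}{1+p(1-\lambda_i)} .
\]
We write $\rho_q(A)$ and $r_{\max}(A)$ when the covariance is $A$. With $z:=p/(p+1)$ we have $1+\gamma_i=(1-z\lambda_i)^{-1}$. Convexity gives $z\lambda_i\le\log(1+\gamma_i)\le\lambda_i\log(p+1)$, and so
\begin{equation}\label{eq:dims}
\tfrac23r\le L_p\le r\log(p+1),\qquad \max\{1,r/(p+1)\}\le\rho_p\le r.
\end{equation}
As functions of $q$, $\rho_q$ is nonincreasing and $q\rho_q$ is increasing. The \emph{critical order} $q_N$ is the unique positive solution of $q^2\rho_q=N$. Set
\[
\theta:=\max\Big\{\sqrt{\frac{\rho_p}N},\frac1{q_N}\Big\}+\frac{r+p}N .
\]
The maximum equals $\sqrt{\rho_{\min\{p,q_N\}}/N}$. It is attained by the first entry if $N\ge p^2\rho_p$, and by the second otherwise.

We write $g,g_i$ for independent standard normal variables and $\varepsilon_i$ for independent random signs. Stirling's formula gives
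\begin{equation}\label{eq:stirling}
(2l/e)^l\le\E g^{2l}=(2l-1)!!\le\sqrt2\,(2l/e)^l .
\end{equation}
The convex function $f(x):=(1+x)^m-1$, $x\ge0$, satisfies
\begin{equation}\label{eq:f}
f(x)\asymp\min\{1,px\}(1+x)^m,\qquad Kf(x)\le f(Kx)\quad(K\ge1).
\end{equation}

Besides textbook inequalities and the first estimate in \eqref{eq:old}, we use two published results. The first is \cite[Theorems 4 and 9]{KL}: $\E\|\hS-\Sigma\|\asymp\|\Sigma\|(\sqrt{r/N}+r/N)$, and for $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:KL}
\|\hS-\Sigma\|\lesssim\|\Sigma\|\Big(\sqrt{\frac{r+t}N}+\frac{r+t}N\Big).
\end{equation}
This is proved there in Banach spaces. Applied in $\ell_\infty^d$, it gives \eqref{eq:KL} with $\|\cdot\|_{\max}$ and $r_{\max}$. The second is Sudakov's minoration for random signs \cite[Theorem 6.4.1]{Tal}: if $t_1,\dots,t_n\in\R^N$ have mutual Euclidean distances at least $\alpha$ and $\|t_j\|_\infty\le\beta$, then
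\begin{equation}\label{eq:sudakov}
\E\max_{j\le n}\sum_i\varepsilon_it_{j,i}\gtrsim\min\{\alpha\sqrt{\log n},\ \alpha^2/\beta\}.
\end{equation}
In all proofs about the operator norm we rotate and rescale so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

\section{Main results}

Subsection~\ref{ssec:op} treats the operator norm, and Subsection~\ref{ssec:max} the entrywise maximum norm.

\subsection{Operator norm}\label{ssec:op}

\begin{theorem}\label{thm:main}
The following bounds hold for every even $p\ge2$, every $N\ge1$ and every $\Sigma\neq0$.

\smallskip\noindent
(i) Sample moment estimator:
\[
\E\|\hT_S-T\|\asymp\|\Sigma\|^{p/2}\frac{\sqrt{L_p}}N\,\E\Big(\sum_{i=1}^Ng_i^{2p}\Big)^{1/2}+\frac1N\E\max_{i\le N}|X_i|^p .
\]
If $N\ge e^p$, the first term on the right is $\asymp\|T\|\,2^{p/2}\sqrt{L_p/N}$.

\smallskip\noindent
(ii) Isserlis's estimator:
\[
(1+c\theta)^{p/2}-1\le\frac{\E\|\hT_I-T\|}{\|T\|}\le(1+C\theta)^{p/2}-1 .
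\]
The middle term is $\asymp p\sqrt{\rho_p/N}$ if $N\ge p^2\rho_p$, and it is $\gtrsim1$ otherwise.
\end{theorem}

\begin{proof}
Part (i) is proved in Section~\ref{sec:sample}. For (ii), put $D=\|\hT_I-T\|/\|T\|$, $\Lambda=\max\{1,\|\hS\|\}$ and
\[
W_q:=(1+1/q)I-\Sigma,\qquad \eta_q:=\|W_q^{-1/2}(\hS-\Sigma)W_q^{-1/2}\|.
\]
The covariance of $W_q^{-1/2}X$ has norm $q$ and trace $q\rho_q$. The results of \cite{KL} therefore give
\begin{equation}\label{eq:eta}
\E\eta_q\asymp(\E\eta_q^2)^{1/2}\asymp q\sqrt{\rho_q/N}+q\rho_q/N .
\end{equation}
By Proposition~\ref{prop:pert} below, $D\asymp\min\{1,\eta_p\}\Lambda^m$. The Cauchy--Schwarz inequality, \eqref{eq:eta} and Proposition~\ref{prop:top} yield $\E D\lesssim\min\{1,p\theta\}(1+C\theta)^m$. By \eqref{eq:f} this is the upper bound.

By \eqref{eq:eta} and the Paley--Zygmund inequality, $\E D\gtrsim\min\{1,p\sqrt{\rho_p/N}\}$. If $N\ge p^2\rho_p$, then \eqref{eq:dims} gives $(r+p)/N\lesssim p\rho_p/N\le\sqrt{\rho_p/N}$. Hence $\theta\asymp\sqrt{\rho_p/N}\le1/p$, and the claims follow from \eqref{eq:f}. If $N<p^2\rho_p$, then $\theta=1/q_N+(r+p)/N$. Since $D\ge\Lambda^m-1$, Proposition~\ref{prop:top} gives $\E D\ge f(c\theta)$.
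\end{proof}

\begin{remark}
Part (ii) determines the relative risk up to an absolute factor when $N\ge p^2\rho_p$. For every $N$, it determines the logarithm of one plus the relative risk up to such a factor. Since $\theta\asymp_p\sqrt{r/N}+r/N$, it also shows that the second estimate in \eqref{eq:old} is two-sided for every $\Sigma$, singular or not.
\end{remark}

\begin{remark}
No bound that depends on the spectrum only through $r$ and $\|\Sigma\|$ can be sharp uniformly in $p$. For $\Sigma=I_d$ we have $\rho_p=r$ and $L_p=1+(r-1)\log(p+1)$. If instead $\lambda_2\le1/2$, then $\rho_p\asymp1+r/p$ and $L_p\asymp r$. The relative risk of $\hT_I$ thus vanishes exactly when $N\gg p^2r$ in the first case, and when $N\gg p^2+pr$ in the second. Tracking constants in \cite{ACS} gives the sufficient condition $N\gg p^2r$ in both.

In contrast, $\E\|\hT_S-T\|\gtrsim\|T\|$ for every $\Sigma$ when $N\le e^{p/2}$. Indeed, then $\P(g^2>p)\le1/N$, so that $\E\max_ig_i^p\ge e^{-1}N\E g^p\one_{\{g^2>p\}}\gtrsim N\E g^p$.
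\end{remark}

The next theorem compares $\hT_I$ with all estimators, including those that depend on $\Sigma$. We write $\E_A$ for expectation under $N$ samples from $\mathcal N(0,A)$.

\begin{theorem}\label{thm:minimax}
Let $\mathcal U:=\{A\succeq0:\|T_A-T\|\le\|T\|/2,\ \rho_p(A)\le2\rho_p\}$. For all even $p$, all $N$ and all $\Sigma\ne0$,
\[
\inf_{\widetilde T}\sup_{A\in\mathcal U}\E_A\|\widetilde T-T_A\|\asymp\|T\|\min\Big\{1,\ p\sqrt{\frac{\rho_p}N}\Big\}.
\]
The rate is attained by $\hT_I$ if $N\ge2p^2\rho_p$, and by the zero tensor otherwise.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, put $W=W_p$. Call $A\succeq0$ \emph{admissible} if $A_{11}\ge1$, the rank of $A-\Sigma$ is at most two, and $\eta:=\|W^{-1/2}(A-\Sigma)W^{-1/2}\|\le1/10$. Then $A\preceq\Sigma+\eta W$, so $1\le\|A\|\le1+\eta/p$. As $W\succeq I/p$, the matrix $W_A:=(1+1/p)\|A\|I-A$ satisfies $\frac9{10}W\preceq W_A\preceq2W$. Consequently
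\[
p\rho_p(A)=\Tr(AW_A^{-1})\le\tfrac{10}9(p\rho_p+2\eta)\le2p\rho_p .
\]
Proposition~\ref{prop:pert} gives $\|T_A-T\|\le3\eta e^{\eta/2}\|T\|\le\|T\|/2$, so $A\in\mathcal U$. If $A'$ is also admissible, the same proposition with reference matrix $A/\|A\|$ gives
\begin{equation}\label{eq:sep}
\frac{\|T_{A'}-T_A\|}{\|T\|}\gtrsim\|W^{-1/2}(A'-A)W^{-1/2}\|\ge\sqrt p\,|W^{-1/2}(A'-A)e_1| .
\end{equation}

Let $\kappa=\frac1{30}\min\{N^{-1/2},(p\sqrt{\rho_p})^{-1}\}$. The matrices $\Sigma$ and $\Sigma+\kappa e_1e_1^\top$ are admissible, and the Kullback--Leibler divergence between the laws of the samples is at most $N\kappa^2$. By \eqref{eq:sep} and Le Cam's two-point method, the minimax risk is $\gtrsim p\kappa\|T\|$. This suffices if $\rho_p\le2$.

If $\rho_p>2$ we use Assouad's method. For signs $\omega=(\omega_j)_{j\ge2}$, let $h=\kappa\sum_{j\ge2}\omega_j\sqrt{\lambda_j}e_j$ and let
\[
A_\omega=\Sigma+e_1h^\top+he_1^\top+hh^\top
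\]
be the covariance of $X+\langle X,e_1\rangle h$. It is admissible because $|W^{-1/2}h|^2=\kappa^2\sum_{j\ge2}\gamma_j=\kappa^2p(\rho_p-1)$. Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of at most $2N\kappa^2$. By Pinsker's inequality, for uniformly random $\omega$ every estimator of $\omega_j$ errs with probability at least $1/4$. Given $\widetilde T$, let $\widehat\omega$ minimize $\|\widetilde T-T_{A_{\widehat\omega}}\|$. By the triangle inequality and \eqref{eq:sep},
\[
\frac{\|\widetilde T-T_{A_\omega}\|}{\|T\|}\gtrsim\kappa\sqrt p\Big(\sum_{j\ge2}\gamma_j\one_{\{\widehat\omega_j\ne\omega_j\}}\Big)^{1/2}
\ge\frac{\kappa}{\sqrt{\rho_p-1}}\sum_{j\ge2}\gamma_j\one_{\{\widehat\omega_j\ne\omega_j\}} .
\]
The right-hand side has expectation at least $\kappa p\sqrt{\rho_p-1}/4$, as required.
\end{proof}

The two propositions used above are proved in Sections~\ref{sec:pert} and~\ref{sec:top}. The first closes the gap between the upper and lower perturbation bounds in operator norm of \cite[Corollary 3.9 and Proposition 3.5]{ACS}.

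\begin{proposition}\label{prop:pert}
Let $A,\Sigma\succeq0$ with $\|\Sigma\|=1$. Put $W=(1+1/p)I-\Sigma$ and $\eta=\|W^{-1/2}(A-\Sigma)W^{-1/2}\|$. Then
\[
\frac1{144}\min\{1,\eta\}\max\{1,\|A\|\}^m\le\frac{\|T_A-T_\Sigma\|}{\|T_\Sigma\|}\le3\min\{1,\eta\}\max\{1,\|A\|\}^m .
\]
\end{proposition}

\begin{proposition}\label{prop:top}
If $\|\Sigma\|=1$ and $\Lambda=\max\{1,\|\hS\|\}$, then
\[
\E\Lambda^p\le\sqrt2\,(1+C\theta)^p,\qquad (\E\Lambda^m)^{1/m}\ge1+c\Big(\frac1{q_N}+\frac{r+p}N\Big).
\]
\end{proposition}

\subsection{Entrywise maximum norm}\label{ssec:max}

Put $\theta_{\max}:=\sqrt{r_{\max}/N}+(r_{\max}+p)/N$, and note that $r_{\max}\ge2/\pi$.

\begin{theorem}\label{thm:max}
The following bounds hold for all even $p$, all $N$ and all $\Sigma\ne0$.

\smallskip\noindent
(i) Isserlis's estimator:
\[
c\bigg(\frac{p+\sqrt{r_{\max}}}{\sqrt N}+\Big(\frac{r_{\max}}N\Big)^{p/2}\bigg)\le\frac{\E\|\hT_I-T\|_{\max}}{\|T\|_{\max}}\le(1+C\theta_{\max})^{p/2}-1 .
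\]
In particular, the middle term is $\asymp_p\sqrt{r_{\max}/N}+(r_{\max}/N)^{p/2}$.

\smallskip\noindent
(ii) Local minimax risk: if $\mathcal U_{\max}:=\{A\succeq0:\|T_A-T\|_{\max}\le\|T\|_{\max}/2,\ r_{\max}(A)\le2r_{\max}\}$, then
\[
\inf_{\widetilde T}\sup_{A\in\mathcal U_{\max}}\E_A\|\widetilde T-T_A\|_{\max}\asymp_p\|T\|_{\max}\min\Big\{1,\sqrt{\frac{r_{\max}}N}\Big\}.
\]
\end{theorem}

\begin{proof}
Rescale and relabel so that $\Sigma_{11}=\|\Sigma\|_{\max}=1$. Write $X=\xi\Sigma e_1+Y$, where $\xi=\langle X,e_1\rangle$ is independent of $Y$, and put $y=\E\|Y\|_\infty$. Then $y\le\sqrt{r_{\max}}\le1+y$. Two consequences of Isserlis's formula will be used. The entries of $T_A$ with indices $(j,1,\dots,1)$, $j\le d$, form the vector $(p-1)!!A_{11}^{m-1}Ae_1$. Also, expanding each product as in \cite{ACS},
\begin{equation}\label{eq:maxpert}
\|T_A-T\|_{\max}\le\|T\|_{\max}\,f(\|A-\Sigma\|_{\max}).
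\end{equation}

\emph{(i)} Let $D=\|\hT_I-T\|_{\max}/\|T\|_{\max}$ and $\delta=\|\hS-\Sigma\|_{\max}$. By \eqref{eq:KL}, $\E\delta^2\lesssim\theta_{\max}^2$. Moreover, for a standard exponential variable $E$, $1+\delta$ is stochastically dominated by
\[
1+C\big(\theta_{\max}+\sqrt{E/N}+E/N\big)\le(1+C'\theta_{\max})\Big(1+\frac E{4p}\Big),
\]
where we used $C\sqrt{E/N}\le E/(4p)+C^2p/N$. Hence $\E(1+\delta)^p\lesssim(1+C'\theta_{\max})^p$. The upper bound follows from \eqref{eq:maxpert}, \eqref{eq:f} and the Cauchy--Schwarz inequality.

For the lower bound, let $s=\hS_{11}\sim\chi_N^2/N$. Then $\hS e_1=s\Sigma e_1+\sqrt{s/N}\,Y'$, with $Y'$ a copy of $Y$ independent of $s$. Thus
\[
D\ge\big\|(s^m-1)\Sigma e_1+s^{m-1/2}Y'/\sqrt N\big\|_\infty .
\]
The first coordinate gives $\E D\ge m\E(s-1)_+\gtrsim p/\sqrt N$. The symmetry of $Y'$ gives $\E D\ge\P(s\ge1)y/\sqrt N\gtrsim y/\sqrt N$. Together these prove the lower bound when $r_{\max}\le N$. When $r_{\max}>N$ they give $\E D\gtrsim1$, and it remains to note that
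\[
1+\E D\ge\E\max_j\hS_{jj}^m\ge N^{-m}\E\|X\|_\infty^p\ge(r_{\max}/N)^m.
\]

\emph{(ii)} For the upper bound, use $\hT_I$ if $N\ge r_{\max}$ and zero otherwise. For the lower bound, let $A_h$ be the covariance of $X+\xi h$. Suppose that $h_1\ge0$ and $\|h\|_\infty\le c_1/p$, with $c_1$ small. Then $\|A_h-\Sigma\|_{\max}\le3\|h\|_\infty$, $\|A_h\|_{\max}\ge1$ and $\E\|X+\xi h\|_\infty\le(1+\|h\|_\infty)\E\|X\|_\infty$. By \eqref{eq:maxpert}, $A_h\in\mathcal U_{\max}$.

Let $\kappa=c_2\min\{N^{-1/2},(p\sqrt{r_{\max}})^{-1}\}$, with $c_2$ small. The two-point method for $h=0$ and $h=\kappa\Sigma e_1$, which only rescales $\xi$ by $1+\kappa$, shows that the minimax risk is $\gtrsim\kappa\|T\|_{\max}$.

Next give $h$ the law of $\kappa Y$. Then $h_1=0$, and an estimator of $T_{A_h}/(p-1)!!$ yields an estimator $\widehat h$ of $h$ with no larger entrywise error. The data are equivalent to the pairs $(\xi_i,\xi_ih+Y_i)$. The posterior of $h$ is Gaussian with covariance $\sigma^2\operatorname{Cov}(Y)$, where $\sigma^{-2}=\kappa^{-2}+\sum_i\xi_i^2$, and $\P(\sigma\ge\kappa/2)\ge1/2$. The inequalities of Anderson and Paley--Zygmund give
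\[
\P(\|\widehat h-h\|_\infty\ge\kappa y/4)\ge\tfrac12\P(\|Y\|_\infty\ge y/2)\ge c_3 .
\]
By Markov's inequality, $\P(A_h\notin\mathcal U_{\max})\le c_2/c_1\le c_3/2$ for small $c_2$. The minimax risk is therefore $\gtrsim\kappa(1+y)\|T\|_{\max}\ge\kappa\sqrt{r_{\max}}\|T\|_{\max}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:max} is sharp for each fixed $p$, but it does not settle the dependence on $p$. When $N\ge p^2r_{\max}$, the two sides of (i) differ by a factor of order $\min\{p,\sqrt{r_{\max}}\}$. We do not treat the dependence on $p$ for $\hT_S$ in this norm, or for asymmetric tensors.
\end{remark}

\section{Proof of Proposition \ref{prop:pert}}\label{sec:pert}

\begin{proof}
For a unit vector $v$, write $\alpha=\langle Av,v\rangle$ and $\beta=\langle\Sigma v,v\rangle$. The quantity to be estimated is $D=\sup_{|v|=1}|\alpha^m-\beta^m|$.

\emph{Upper bound.} Since $D\le\max\{1,\|A\|\}^m$, we may assume $\eta\le1/2$. Let $w=\langle Wv,v\rangle=1+1/p-\beta\le3/2$. Then $|\alpha-\beta|\le\eta w$ and $\max\{\alpha,\beta\}\le1+1/p-w/2$. Hence
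\[
|\alpha^m-\beta^m|\le m\eta w\,e^{(m-1)(1/p-w/2)}\le e^{5/4}\eta\,mw\,e^{-mw/2}\le3\eta .
\]

\emph{Lower bound.} Suppose first that $D\le1/4$. If $\beta\ge1-1/p$, then $\beta^m\ge1/2$ and $\alpha^m\ge1/4$. Thus $\min\{\alpha,\beta\}^{m-1}\ge1/4$, and so $|\alpha-\beta|\le4D/m$. Writing $\Delta(v)=\langle(A-\Sigma)v,v\rangle$, we obtain by homogeneity
\begin{equation}\label{eq:cone}
|\Delta(v)|\le8D|v|^2/p\qquad\text{whenever }\langle(I-\Sigma)v,v\rangle\le|v|^2/p .
\end{equation}
Let $\langle Wy,y\rangle\le1/p$. Then $|y|\le1$ and $\langle(I-\Sigma)y,y\rangle\le1/p$. Since $\Sigma e_1=e_1$ and $|2e_1\pm y|\ge1$, \eqref{eq:cone} applies to $2e_1\pm y$ and to $2e_1$. Therefore
\[
2|\Delta(y)|=|\Delta(2e_1+y)+\Delta(2e_1-y)-2\Delta(2e_1)|\le18\cdot8D/p,
\]
which means $\eta\le72D$. Hence $D\ge\min\{1,\eta\}/72$ in all cases. This proves the claim if $\|A\|^m\le2$. Otherwise $D\ge\|A\|^m-1\ge\|A\|^m/2$.
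\end{proof}

\section{Proof of Proposition \ref{prop:top}}\label{sec:top}

\begin{proof}
Write $X_i=\Sigma^{1/2}G^\top e_i$, where $G$ is an $N\times d$ standard Gaussian matrix with columns $G_1,\dots,G_d$.

\emph{Upper bound.} Let $q=1/(K\theta)$ with $K\ge1$. Then $q\le q_N/K$, so $q^2\rho_q\le q\,q_N\rho_{q_N}\le N/K$. Also $q\rho_q\le qr\le N/K$. By \eqref{eq:eta}, $\E\eta_q\le1/2$ for a large absolute $K$. With probability at least $1/2$ we thus have $\hS\preceq\Sigma+W_q=(1+K\theta)I$. As a function of $G$, $\Lambda^{1/2}$ is $N^{-1/2}$-Lipschitz. By Gaussian isoperimetry, $\Lambda$ is stochastically dominated by
\[
\Big(\sqrt{1+K\theta}+\frac{|g|}{\sqrt N}\Big)^2\le\Big(1+K\theta+\frac{4p}N\Big)\Big(1+\frac{g^2}{4p}\Big).
\]
Raise this to the power $p$, and use $p/N\le\theta$ and $\E e^{g^2/4}=\sqrt2$.

\emph{Lower bound.} Let $\delta=\E\Lambda-1$ and $y=G_1/|G_1|$. Since $\hS_{11}\sim\chi^2_N/N$, we have $\delta\gtrsim N^{-1/2}$. Since $N\|\hS\|\ge\sum_j\lambda_j\langle G_j,y\rangle^2$, we have $\delta\ge(r-1)/N$. Hence $\delta\gtrsim r/N$.

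For numbers $t_j\ge0$ and $s_j=\sign\langle G_j,y\rangle$, let $v=e_1+\sum_{j\ge2}t_js_je_j$. Its length is not random, and $N\langle\hS v,v\rangle=|G_1+\sum_{j\ge2}\sqrt{\lambda_j}t_js_jG_j|^2$. Given $G_1$, the vectors $s_jG_j$ are independent with mean $\sqrt{2/\pi}\,y$. Expand the square, drop the nonnegative cross terms between distinct indices $j\ge2$, and use $\E|G_1|\ge\sqrt{2N/\pi}$. This gives
\[
(1+\delta)\Big(1+\sum_{j\ge2}t_j^2\Big)\ge\E\langle\hS v,v\rangle\ge1+\sum_{j\ge2}\lambda_jt_j^2+\frac1{\sqrt N}\sum_{j\ge2}\sqrt{\lambda_j}\,t_j .
\]
Optimizing over each $t_j$ yields $4N\delta\ge\sum_{j\ge2}\lambda_j/(1+\delta-\lambda_j)$. The missing term $j=1$ equals $1/\delta\lesssim N\delta$. Hence $N\delta\gtrsim q\rho_q$ for $q=1/\delta$. Either $q\le q_N$ or $q\rho_q\ge N/q_N$, and in both cases $\delta\gtrsim1/q_N$.

By Jensen's inequality, $(\E\Lambda^m)^{1/m}\ge1+\delta$. This finishes the proof for $p=2$. For $p\ge4$, superadditivity of the geometric mean and \eqref{eq:stirling} supply the remaining term:
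\[
(\E\hS_{11}^m)^{1/m}=\prod_{j=0}^{m-1}\Big(1-\frac1N+\frac{2j+1}N\Big)^{1/m}\ge1+\frac{p/e-1}N\ge1+\frac p{10N}. \qedhere
\]
\end{proof}

\section{Operator norm bound for the sample moment tensor}\label{sec:sample}

This section proves Theorem~\ref{thm:main}(i). Write
\[
L=L_p,\quad Q=\E\Big(\sum_{i=1}^Ng_i^{2p}\Big)^{1/2},\quad M=\E\max_{i\le N}|X_i|^p,\quad R=\E\Big\|\sum_{i=1}^N\varepsilon_iX_i^{\otimes p}\Big\| .
\]
We have $L\asymp_pr$, $Q\asymp_p\sqrt N$ and $r^m\le M\lesssim_p(r+\log N)^m\lesssim_pr^m+\sqrt N$. For $p<1024$ the theorem therefore follows from the first estimate in \eqref{eq:old}. From now on $p\ge1024$.

Symmetrization gives $N\E\|\hT_S-T\|\le2R\le4N\E\|\hT_S-T\|+2\sqrt N\|T\|$. Testing against $e_1^{\otimes p}$ and using the Marcinkiewicz--Zygmund and Jensen inequalities, we get
\[
N\E\|\hT_S-T\|\ge\E\Big|\sum_i(g_i^p-\E g^p)\Big|\gtrsim\sqrt N\,\E|g^p-\E g^p|\gtrsim\sqrt N\|T\| .
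\]
Thus $N\E\|\hT_S-T\|\asymp R$, and our task is to show
\begin{equation}\label{eq:goal}
R\asymp\sqrt L\,Q+M .
\end{equation}

\subsection{Scalar estimates}

For $x>0$ let $H(x)=N\P(g^p>x)$ and $V(x)=N\E\min\{g^p,x\}^2$. The sum $S=\sum_i\min\{g_i^p,x\}^2$ satisfies $\E\sqrt S\le Q$ and $\E S^2\le V(x)^2+x^2V(x)$. H\"older's inequality $(\E S)^3\le(\E\sqrt S)^2\E S^2$ then gives
\begin{equation}\label{eq:V}
V(x)^2\le Q^2(V(x)+x^2),\qquad\text{and hence}\qquad x^2H(x)\le V(x)\le Q^2+xQ .
\end{equation}
For integers $n\ge1$ we also have
\begin{equation}\label{eq:half}
\E g^{2n}\one_{\{g^2\le2n\}}=\P(\chi^2_{2n+1}\le2n)\,\E g^{2n}\gtrsim\E g^{2n}.
\end{equation}
If $N\ge e^p$ and $x=(2p)^m$, then $V(x)\asymp N\E g^{2p}\ge x^2$. By \eqref{eq:V} and Jensen's inequality, $Q^2\asymp N\E g^{2p}\asymp N2^p\|T\|^2$. This proves the last sentence of Theorem~\ref{thm:main}(i).

The density of $g^2$ is log-convex, and hence so is its decreasing tail function. It follows that $y\mapsto\log H(y^n)$ is convex for $1\le n\le m$. For such $n$, for $1\le y\le y_1$ and for $s\ge0$,
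\begin{equation}\label{eq:interp}
H(x)\le h\ \text{ and }\ H(xy_1^n)\le he^{-s}\quad\Longrightarrow\quad H(xy^n)\le he^{-s(y-1)/y_1}.
\end{equation}

As in Hoffmann-J\o rgensen's inequality, we truncate at the level of the expected maximum. Let $u=(2M)^{2/p}$, so that $u\ge\max\{r,p/e\}$ and $\P(\max_i|X_i|^2\le u)\ge1/2$. Then
\begin{equation}\label{eq:trunc}
N\P(|X|^2>u)\le1,\qquad N\E|X|^p\one_{\{|X|^2>u\}}\le2M .
\end{equation}
The second bound follows by restricting the expectation defining $M$ to the event that exactly one $|X_i|^2$ exceeds $u$. We distinguish two cases:
\[
\text{Case I: }u\ge2r\sqrt{p+1},\ \ s:=L/4;\qquad\qquad\text{Case II: }u<2r\sqrt{p+1},\ \ s:=r/8 .
\]
In Case II, $u\ge p/e$ forces $\sqrt p\lesssim r$, whence $u\lesssim r^2$ and $L\lesssim r^2$. So $s\gtrsim\sqrt L$ in both cases. The next lemma says that a fixed marginal rarely reaches the truncation level.

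\begin{lemma}\label{lem:tail}
We have $H(2M)\lesssim e^{-s}$ and $N\E g^p\one_{\{g^p>2M\}}\lesssim e^{-s}M$.
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, it suffices to show $\P(|X|^2>t)\gtrsim e^s\P(g^2>t)$ for $t\ge u$. Write $|X|^2=g_1^2+U$ with $U=\sum_{i\ge2}\lambda_ig_i^2$. The density of $g^2$ is proportional to $x^{-1/2}e^{-x/2}$, so $\P(g^2>t-x)\ge e^{x/2}\P(g^2>t)$ for $0\le x\le t$. Hence
\[
\P(|X|^2>t)\ge\P(g^2>t)\,\E e^{\min\{U,t\}/2}.
\]
Now $\min\{U,t\}\ge U-U^2/(4t)$ and $\E U^2\le3(r-1)^2\le3t(r-1)$. By Jensen's inequality the last expectation is at least $e^{(r-1)/8}$. This settles Case II.

In Case I, let $y=1-(p+1)^{-1/2}$. Under the probability measure with density proportional to $e^{yU/2}$, the mean of $U$ is $\sum_{i\ge2}\lambda_i/(1-y\lambda_i)\le r\sqrt{p+1}\le t/2$. Markov's inequality under this measure gives
\[
\E e^{\min\{U,t\}/2}\ge\E e^{yU/2}\one_{\{U\le t\}}\ge\frac12\prod_{i\ge2}(1-y\lambda_i)^{-1/2}\ge\frac12e^{(L-1)/4}.
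\]
The last step uses $1-y\lambda\le\sqrt{1-z\lambda}$ on $[0,1]$, which holds by concavity since the two sides agree at the endpoints.
\end{proof}

\subsection{Upper bound}

Set $k=\lceil L\rceil+1\le3L$, $B=\sqrt k\,Q+2M$ and $a=B/k$. We will show $R\lesssim B$ by estimating a moment of order $2k$.

\begin{lemma}\label{lem:scalar}
Let $C_1\ge1$. For integers $1\le j\le C_1s^2/k$,
\[
N\E\min\{g^2,u\}^{pj}\le k(C_2ja)^{2j},
\]
where $C_2$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Since $Q\le\sqrt k\,a$, \eqref{eq:V} gives $V(a)\le2ka^2$ and $H(a)\le2k$. By Lemma~\ref{lem:tail}, $H(ka)\lesssim e^{-s}$. Put $\kappa=\sqrt{j/C_1}\le s/\sqrt k$. Then \eqref{eq:interp} with $n=2$ gives $H(ay^2)\lesssim ke^{-\kappa(y-1)}$ for $1\le y\le\sqrt k$. As $u^m\le ka$,
\begin{align*}
N\E\min\{g^2,u\}^{pj}&\le a^{2j-2}V(a)+4ja^{2j}\int_1^{\sqrt k}y^{4j-1}H(ay^2)\,dy\\
&\lesssim ka^{2j}\big(1+e^\kappa(4j)!\,\kappa^{-4j}\big).
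\end{align*}
Finally, $e^\kappa(4j)!\,\kappa^{-4j}\le e^j(16C_1j)^{2j}$.
\end{proof}

Choose $\tau>0$ with $\det(I+\tau\Sigma)=e^{L/4}$. Since $\log(1+\tau\lambda_i)\ge\lambda_i\log(1+\tau)$, \eqref{eq:dims} gives $1+\tau\le(p+1)^{1/4}$. The matrix $\Sigma_\tau:=(1+\tau)\Sigma(I+\tau\Sigma)^{-1}$ satisfies $\Sigma\preceq\Sigma_\tau\preceq I$. Define $\mu_0=1$ and, for $j\ge1$,
\begin{equation}\label{eq:mu}
\mu_j:=\min_{l\in\{0,\dots,pj\}}\ \sup_{w\in\R^d:\,\langle\Sigma_\tau w,w\rangle\le1}\E\Big[\langle X,w\rangle^{2l}|X|^{2(pj-l)}\one_{\{|X|^2\le u\}}\Big].
\end{equation}

\begin{lemma}\label{lem:mu}
For $1\le j\le k$ we have $N\mu_j\le k(Cja)^{2j}$.
\end{lemma}

\begin{proof}
Put $n=pj$. We first record the range of $j$ covered by Lemma~\ref{lem:scalar}. In Case I, $j\le k\lesssim s^2/k$. In Case II,
\begin{equation}\label{eq:range}
2n<(1+\tau)u\quad\Longrightarrow\quad j<\frac{r(p+1)^{3/4}}p\lesssim\frac r{\log(p+1)}\lesssim\frac{r^2}k\asymp\frac{s^2}k .
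\end{equation}

\emph{Step 1: $2n\le u$.} Take $l=n$. By \eqref{eq:half}, $\mu_j\le\E g^{2n}\lesssim\E\min\{g^2,u\}^n$, and Lemma~\ref{lem:scalar} applies in both cases.

\emph{Step 2: $2n>u$, Case I.} Take $l=\lfloor u/2\rfloor<n$. We again prove $\mu_j\lesssim\E\min\{g^2,u\}^n$. For $w$ as in \eqref{eq:mu}, the variance of $\xi=\langle X,w\rangle$ is at most one. Scaling $w$ up, we may assume that it equals one. Write $X=\xi b+Y$, where $b\in\R^d$ and $Y$ is independent of $\xi$ with covariance at most $\Sigma$.

Let $\widetilde\P$ have density $\xi^{2l}/(2l-1)!!$ with respect to $\P$. Under $\widetilde\P$, the vector $Y$ keeps its law and its independence from $\xi$, while $\xi^2\sim\chi^2_{2l+1}$ with $|2l+1-u|\le1$. By Stirling's formula, the density of $\log\xi^2$ is $\lesssim\sqrt u$ everywhere and $\gtrsim\sqrt u$ on $[\log u-u^{-1/2},\log u]$. We claim that for all $\delta>0$,
\begin{equation}\label{eq:anti}
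\widetilde\P(ue^{-\delta}\le|X|^2\le u)\lesssim\min\{1,\delta\sqrt u\}+u^{-1/2}\lesssim\widetilde\P(ue^{-\delta}\le\xi^2\le u)+u^{-1/2}.
\end{equation}
The second inequality follows from the lower bound on the density. For the first, assume $\delta\le1$. Since $r\le u/64$, Gaussian concentration gives $\P(|Y|>\sqrt u/4)\le e^{-u/128}\lesssim u^{-1/2}$. Fix $Y$ with $|Y|\le\sqrt u/4$, and let $\phi(x)=|xb+Y|$. If $0<x<x'$ and $\phi(x)^2,\phi(x')^2\in[ue^{-\delta},u]$, then convexity of $\phi$ gives
\[
\frac{x'}x\le\frac{\phi(x')-\phi(0)}{\phi(x)-\phi(0)}\le1+\frac{\delta/2}{e^{-1/2}-1/4}\le1+2\delta .
\]
The same holds on the negative half-line. Given $Y$ and the sign of $\xi$, the event in question thus confines $\log\xi^2$ to an interval of length $4\delta$. This proves \eqref{eq:anti}.

Let $\nu=n-l$. Integrate \eqref{eq:anti} against $u^\nu\nu e^{-\nu\delta}\,d\delta$ and multiply by $(2l-1)!!$. We obtain
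\[
\mu_j\lesssim\E g^{2n}\one_{\{g^2\le u\}}+(2l-1)!!\,u^{\nu-1/2}.
\]
By \eqref{eq:stirling}, the last term is $\lesssim u^{n-1/2}e^{-u/2}\asymp u^n\P(g^2>u)$. So $\mu_j\lesssim\E\min\{g^2,u\}^n$, and Lemma~\ref{lem:scalar} applies.

\emph{Step 3: $2n>u$, Case II.} Let $t\in\{0,\tau\}$ satisfy $2n\ge(1+t)u$, and take $l=\lfloor(1+t)u/2\rfloor$. Bound $|X|^{2(n-l)}\one_{\{|X|^2\le u\}}$ by $u^{n-l}e^{t(u-|X|^2)/2}$. The weight $e^{-t|X|^2/2}$ has mean $\det(I+t\Sigma)^{-1/2}$ and changes the covariance to $\Sigma(I+t\Sigma)^{-1}\preceq\Sigma_\tau/(1+t)$. Hence, by \eqref{eq:stirling},
\[
\mu_j\le\frac{u^{n-l}e^{tu/2}(2l-1)!!}{(1+t)^l\det(I+t\Sigma)^{1/2}}\le\frac{4u^ne^{-u/2}}{\det(I+t\Sigma)^{1/2}} .
\]
Here $u^n\le(ka)^{2j}$. By Lemma~\ref{lem:tail} and $u\lesssim r^2$, also $Ne^{-u/2}\lesssim\sqrt u\,H(2M)\lesssim re^{-r/8}\lesssim e^{-r/10}$. Thus
\[
N\mu_j\lesssim(ka)^{2j}e^{-r/10}\det(I+t\Sigma)^{-1/2}.
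\]
We finish with the inequality $e^{-x}\le(y/x)^y$, valid for $x,y>0$. If $2n\ge(1+\tau)u$, take $t=\tau$ and use $e^{-L/8}\le(16j/L)^{2j}\le(48j/k)^{2j}$. Otherwise take $t=0$ and use $e^{-r/10}\le(40j/r)^{4j}\le(Cj/k)^{2j}$, where the last step is \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
Let $Z\in\mathbb C^d$ have independent standard complex Gaussian coordinates. For a homogeneous polynomial $F$ of degree $n$ on $\mathbb C^d$, its Bombieri norm is given by $[F]^2=\E|F(Z)|^2/n!$. Checking on monomials shows that $[F]$ is the Frobenius norm of the symmetric tensor that represents $F$. Since symmetrization is an orthogonal projection, for real vectors $v,x$ with $|v|=1$ we have
\begin{equation}\label{eq:bombieri}
|F(v)|\le[F],\qquad[\langle x,\cdot\rangle F]\le|x|\,[F].
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is extended bilinearly. Let $\zeta_i$ be independent and uniform on the unit circle, and put
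\[
F_i=\one_{\{|X_i|^2\le u\}}\langle X_i,\cdot\rangle^p,\qquad F=\sum_{i=1}^N\zeta_iF_i .
\]
The variables $\operatorname{Re}\zeta_i$ are symmetric with $\E|\operatorname{Re}\zeta_i|=2/\pi$. Jensen's inequality, \eqref{eq:trunc} and \eqref{eq:bombieri} give
\begin{equation}\label{eq:RF}
R\le2M+\frac\pi2\E\sup_{v\in\R^d,\,|v|=1}|F(v)|\le2M+\frac\pi2\big(\E[F^k]^2\big)^{1/(2k)} .
\end{equation}
The monomials in the $\zeta_i$ are orthonormal, so
\begin{equation}\label{eq:expand}
\E[F^k]^2=\sum_{k_1+\dots+k_N=k}\binom{k}{k_1,\dots,k_N}^2\E\Big[\prod_{i:\,k_i\ge1}F_i^{k_i}\Big]^2 .
\end{equation}

Fix one term. For $k_i\ge1$, let $l_i$ attain the minimum defining $\mu_{k_i}$, and let $n=\sum_il_i\le pk$. By \eqref{eq:bombieri} we may remove $pk_i-l_i$ linear factors from $F_i^{k_i}$, at the cost of a factor $|X_i|$ each:
\[
\Big[\prod_{i:\,k_i\ge1}F_i^{k_i}\Big]^2\le\frac1{n!}\E_Z\prod_{i:\,k_i\ge1}|\langle X_i,Z\rangle|^{2l_i}|X_i|^{2(pk_i-l_i)}\one_{\{|X_i|^2\le u\}} .
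\]
We have $|\langle X_i,Z\rangle|^2=\langle X_i,\operatorname{Re}Z\rangle^2+\langle X_i,\operatorname{Im}Z\rangle^2$. By \eqref{eq:mu} and Minkowski's inequality, the expectation over $X_i$ of the $i$-th factor is at most $\mu_{k_i}(Z^*\Sigma_\tau Z)^{l_i}$.

Let $\sigma_i=(1+\tau)\lambda_i/(1+\tau\lambda_i)$ be the eigenvalues of $\Sigma_\tau$. Then $\sigma_1=1$ and $1-z\sigma_i\ge(1-z\lambda_i)/(1+\tau\lambda_i)$. Since the $|Z_i|^2$ are standard exponential variables,
\[
\frac{\E(Z^*\Sigma_\tau Z)^n}{n!}=\sum_{n_2+\dots+n_d\le n}\ \prod_{i\ge2}\sigma_i^{n_i}\le z^{-n}\prod_{i\ge2}\frac1{1-z\sigma_i}\le e^ke^{L-1}e^{L/4}\le e^{3k}.
\]
Insert these bounds into \eqref{eq:expand}. For every $x>0$,
\[
\E[F^k]^2\le e^{3k}(k!)^2\sum_{k_1+\dots+k_N=k}\ \prod_{i=1}^N\frac{\mu_{k_i}}{(k_i!)^2}
\le e^{3k}k^{2k}x^{-k}\exp\Big(\sum_{j=1}^k\frac{N\mu_jx^j}{(j!)^2}\Big).
\]
By Lemma~\ref{lem:mu}, $N\mu_j/(j!)^2\le k(Cea)^{2j}$. For $x=\frac12(Cea)^{-2}$ the exponent is at most $k$. Hence $(\E[F^k]^2)^{1/(2k)}\lesssim ka=B$, and \eqref{eq:RF} gives $R\lesssim\sqrt L\,Q+M$.
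\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
Jensen's inequality in the signs, given the sample, shows that $R\ge M$. Testing against $e_1^{\otimes p}$ and using Khintchine's inequality gives $R\gtrsim Q$. We will also use $Q\ge\sqrt N\,\E g^p\ge3\sqrt N$, which follows from Jensen's inequality.

\emph{Step 1: $R\gtrsim\sqrt r\,Q$.} Assume $r>1$, and write $X_i=\xi_ie_1+Y_i$ with $Y_i\perp e_1$. Let
\[
S=\Big(\sum_i\xi_i^{2p-2}\Big)^{1/2},\qquad w_i=\varepsilon_i\xi_i^{p-1}/S,\qquad U=\sum_iw_iY_i,\qquad e=U/|U| .
\]
Given $(\varepsilon,\xi)$, the vector $U$ has the law of $Y_1$ and is independent of $(Y_i-w_iU)_i$. Given $(\varepsilon,\xi,U)$, the variable $\langle Y_i,e\rangle$ is therefore Gaussian with mean $w_i|U|$, and its odd moments have the sign of $w_i$. Consider the unit vectors $v_\pm=\alpha e_1\pm p^{-1/2}e$, where $\alpha=\sqrt{1-1/p}$. Then
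\[
\frac12\sum_i\varepsilon_i\big(\langle X_i,v_+\rangle^p-\langle X_i,v_-\rangle^p\big)
=\sum_i\sum_{l\text{ odd}}\binom pl\varepsilon_i(\alpha\xi_i)^{p-l}p^{-l/2}\langle Y_i,e\rangle^l .
\]
For odd $l$, the number $\varepsilon_i\xi_i^{p-l}$ also has the sign of $w_i$, so every summand has nonnegative conditional mean. Keeping only $l=1$ gives
\[
R\ge\sqrt p\,\alpha^{p-1}\,\E S\ \E|U|\gtrsim\sqrt{p(r-1)}\ \E S .
\]
By \eqref{eq:stirling}, $\E g^{2p}\one_{\{g^2>16p\}}\le(16p)^{-p}\E g^{4p}\le(\E g^p)^2/4$. Splitting the sum in $Q$ according to whether $g_i^2\le16p$, we find $Q\le4\sqrt p\,\E S+Q/2$. Hence $R\gtrsim\sqrt{r-1}\,Q$, which completes Step 1.

\emph{Step 2: reduction and truncation.} Let $J=\{i\ge2:\gamma_i\ge1\}$ and $L_J=\sum_{i\in J}\log(1+\gamma_i)$. If $\gamma_i<1$, then $\log(1+\gamma_i)\le\gamma_i=z\lambda_i(1+\gamma_i)\le2\lambda_i$. Thus $L\le2r+L_J$. In view of Step 1 and $R\ge M$, it remains to prove $R\gtrsim\sqrt L\,Q$ under the assumptions
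\[
L_J\ge L/2,\qquad M\le\sqrt L\,Q,\qquad L\ge L_0 .
\]
Here $L_0$ is large in terms of an absolute constant $K\ge1$ that is fixed in Step 3.

Let $x_0=Q/(K\sqrt L)$ and $x=16x_0$. By \eqref{eq:V}, $H(x_0)\le2K^2L$. Since $2KLx_0\ge2M$, Lemma~\ref{lem:tail} gives $H(2KLx_0)\lesssim e^{-s}$. Now \eqref{eq:interp} with $n=4$ and $y=2$ yields $H(x)\lesssim K^2L\exp(-s/(2KL)^{1/4})$. Recall that $s\gtrsim\sqrt L$. For large $L_0$, a second use of Lemma~\ref{lem:tail} gives
\[
N\E g^p\one_{\{g^p>x\}}\le2MH(x)+Ce^{-s}M\le Q/2 .
\]
Hence $Q\le(N\E g^{2p}\one_{\{g^p\le x\}})^{1/2}+Q/2$. As $N\le Q^2/9$, we conclude that
\begin{equation}\label{eq:bulk}
N\E g^{2p}\one_{\{1\le g^p\le x\}}\ge Q^2/8 .
\end{equation}

\emph{Step 3: packing.} Consider the ellipsoid $\{y\in\R^J:\sum_{i\in J}y_i^2/\gamma_i\le1/(4p)\}$. Its points satisfy $|y|\le1/2$, because $\gamma_i\le p$. By a comparison of volumes, a maximal $1/(4\sqrt p)$-separated subset has at least $\prod_{i\in J}2\sqrt{\gamma_i}\ge e^{L_J/2}\ge e^{L/4}$ points. Keep $\lceil e^{L/4}\rceil$ of them, and for each set
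\[
v_y=\sqrt{1-|y|^2}\,e_1+\sum_{i\in J}\lambda_i^{-1/2}y_ie_i,\qquad t_y=\big(\min\{\langle X_i,v_y\rangle^p,x\}\big)_{i\le N}.
\]
Since $(1-\lambda_i)/\lambda_i\le1/\gamma_i$, we have $|v_y|^2\le1+1/(4p)$, so $|v_y|^p\le2$.

For $y\ne y'$, the variables $\xi=\langle X,v_y\rangle$ and $\xi'=\langle X,v_{y'}\rangle$ are standard normal with correlation $\varrho\in[1/2,\,1-1/(32p)]$. Write $\xi'=\varrho\xi+\sqrt{1-\varrho^2}\,g$ with $g$ independent of $\xi$. The event $\{-1\le g\sign\xi\le0\}$ is independent of $\xi$ and has probability at least $1/3$. On it, $|\xi|\ge1$ implies $|\xi'|\le\varrho|\xi|$, and hence $(\xi')^p\le\exp(-1/32)\xi^p$. With \eqref{eq:bulk} this gives $\E|t_y-t_{y'}|^2\ge c_0Q^2$, where $c_0$ does not depend on $K$.

The squared distance $|t_y-t_{y'}|^2$ is a sum of independent variables in $[0,x^2]$. Chernoff's bound gives
\[
\P\big(|t_y-t_{y'}|^2\le c_0Q^2/2\big)\le\exp\big(-c_0Q^2/(8x^2)\big)=\exp(-c_0K^2L/2048).
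\]
Fix $K$ so that this is at most $\exp(-3L)$. By a union bound, with probability at least $1/2$ all the vectors $t_y$ are at mutual distance $\gtrsim Q$. The contraction principle for the map $\min\{\cdot,x\}$, followed by \eqref{eq:sudakov} on this event, yields
\[
2R\ge\E\max_y\sum_i\varepsilon_i\langle X_i,v_y\rangle^p\ge\E\max_y\sum_i\varepsilon_it_{y,i}\gtrsim\min\{Q\sqrt L,\ Q^2/x\}\gtrsim\sqrt L\,Q .
\]
This proves \eqref{eq:goal}, and with it Theorem~\ref{thm:main}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV} P.~Abdalla and R.~Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. arXiv:2506.09333, 2025.

\bibitem{ACS} O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso. On the estimation of Gaussian moment tensors. arXiv:2507.06166, 2025. Statement numbers refer to the version that includes the lower bound for Isserlis's estimator.

\bibitem{ACS2} O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

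\bibitem{Bar} A.~Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Foundations of Computational Mathematics}, 2:393--412, 2002.

\bibitem{CS} J.~Chen and D.~Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084, 2026.

\bibitem{DM} S.~Dartois and B.~McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

\bibitem{GR} O.~Gu\'edon and M.~Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Advances in Mathematics}, 208:798--823, 2007.

\bibitem{JW} M.~Jirak and M.~Wahl. Relative perturbation bounds with applications to empirical covariance operators. \emph{Advances in Mathematics}, 412:108808, 2023.

\bibitem{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23(1):110--133, 2017.

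\bibitem{ORT} R.~I. Oliveira, Z.~F. Rico, and P.~Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.

\bibitem{PVZ} G.~Paouris, P.~Valettas, and J.~Zinn. Random version of Dvoretzky's theorem in $\ell_p^n$. \emph{Stochastic Processes and their Applications}, 127:3187--3227, 2017.

\bibitem{Tal} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. Second edition, Springer, 2021.

\bibitem{THZ} R.~Tang, Y.~Han, and A.~R. Zhang. Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029, 2026.

\bibitem{Zh} N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability}, 29:1--28, 2024.

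\end{thebibliography}
\end{document}
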